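# Invert Gauss: Private Principal Component Analysis That Is Nearly Optimal for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Talwar, Thakurta and Zhang showed that adding Gaussian noise to the $n\times n$ covariance matrix is, in the worst case, nearly the best way to compute $k$ principal components under $(\epsilon,\delta)$-differential privacy. We ask for the least variance that must be lost on each individual spectrum. For polynomially small $\delta$, and up to a factor $O(\log^2(n/\delta))$, the answer is the value of an explicit convex program in the eigenvalues. One efficient mechanism attains this value for every spectrum and every $k$, with no gap or distributional assumption. No mechanism that sees only the covariance matrix does better, even if it is told the spectrum.

The Gaussian mechanism attains the value when the eigenvalue gap is large. In general it can miss by a factor $\widetilde\Omega(n)$, however its output is post-processed. The missing ingredient is one step of inverse iteration from a Gaussian start, which is private without any added noise. As a consequence, when the top $N\ge k$ eigenvalues are nearly tied, the worst case loss $k\sqrt n$ improves to $k\sqrt{kn/N}$. This last bound is nearly optimal even among mechanisms that read the individual records.

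## 1 Introduction

Given a data matrix $A\in\mathbb R^{m\times n}$ with one row of norm at most one per individual, principal component analysis (PCA) seeks the $k$-dimensional subspace that captures the most variance. The answer depends only on the covariance matrix $C=A^TA$, and the classical private algorithms take $C$ as their input [5, 10, 22, 21, 13]. The simplest of them, the Gaussian mechanism, publishes $C+E$ for a symmetric Gaussian matrix $E$. Dwork, Talwar, Thakurta and Zhang [13] proved that its top $k$ eigenvectors lose $\widetilde O(k\sqrt n/\epsilon)$ variance, and that some inputs force this loss on every private algorithm. They also proved that the same mechanism loses much less when the spectrum of $C$ has a large gap.

So the Gaussian mechanism adapts to one kind of easy spectrum without being told about it. Does it adapt to all of them? If it does not, *which spectra are easy, and how easy are they?* We answer both questions.

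**Ties as a Resource:** Nearly equal eigenvalues are usually regarded as the bad case for PCA. For privacy they can help. If the top eigenvalue has multiplicity $N$, every vector in its eigenspace is a correct answer for $k=1$. A random such vector has correlation only about $1/\sqrt N$ with any fixed row, so it needs little protection. The Gaussian mechanism cannot exploit this, because it pays to publish all $N$ directions.

In general there is a trade-off. Spreading the output over more eigenvectors sacrifices variance, while distinguishing sharply between eigenvectors costs privacy. The program in Definition 2 has one term for each effect, and we show that these two terms determine the optimal loss.

**Inverse Sampling:** Our mechanism uses Gaussian noise only for eigenvalues well above the $k$-th. It obtains the remaining directions from
$$\big(\tau I+(tI-C)_+\big)^{-1}G,$$
where $G$ is a secret Gaussian matrix with few columns. Taking the positive part makes all eigenvalues above $t$ exactly tied. Inverting suppresses each lower eigenvector in proportion to its distance from $t$. The randomness of $G$ alone provides privacy.

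**Optimality:** Our main lower bound rotates two eigenvectors into each other by the largest angle that one individual can cause. A private mechanism that prefers one of the two must fluctuate in their plane, and every fluctuation costs variance. Summing over all pairs gives the program.

**What the Mechanism Sees:** Privacy always refers to adding or removing a whole row. The lower bound for every spectrum concerns mechanisms whose input is $C$. Some such restriction is needed, since a mechanism that reads the rows can recover a subspace exactly when the rows lie in it in general position [27]. Against mechanisms that read the rows, we prove that our improvement for tied eigenvalues is nearly optimal in the worst case. We do not determine their optimal loss for each spectrum.

## 2 Preliminaries

### 2.1 Notation and definitions

Throughout, $1\le k<n$, $0<\epsilon\le1$ and $0<\delta\le1/3$. We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $\log(n/\delta)$. The spectral norm is $\|\cdot\|$, and $s_r(X)$ is the $r$-th largest singular value of $X$. For symmetric $X$, the matrix $X_+$ is obtained by replacing the negative eigenvalues by zero.

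Two random variables are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is *$(\epsilon,\delta)$-private* if adding a row of norm at most one to $A$ yields $(\epsilon,\delta)$-close outputs. It is a *covariance mechanism* if its output distribution depends only on $C=A^TA$. For such a mechanism, privacy says that the outputs on $C$ and $C+aa^T$ are close for all $C\succeq0$ and $\|a\|\le1$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C$. The loss of a rank $k$ orthogonal projector $\Pi$ is the quantity studied in [13]:
$$\mathrm{loss}_k(C,\Pi)=\sum_{i\le k}\lambda_i-\mathrm{tr}(\Pi C).$$

**Definition 1** (Optimal loss of a spectrum). *$\mathsf{Opt}(\lambda)$ is the infimum, over $(\epsilon,\delta)$-private covariance mechanisms, of the expected loss on $C=U\,\mathrm{diag}(\lambda)\,U^T$, where $U$ is a uniformly random orthogonal matrix.*

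The infimum is taken separately for each $\lambda$. The competing mechanism therefore knows the spectrum, and it only has to be accurate on average over eigenbases.

Put $\theta=(\lambda_k+\lambda_{k+1})/2$ and $d_i=|\lambda_i-\theta|$. A *profile* is a vector $p\in[0,1]^n$ with $\sum_ip_i=k$. Given a profile, let $q_i=1-p_i$ for $i\le k$ and $q_i=p_i$ for $i>k$. Let $\phi_\sigma(x)=\min\{x,\sigma^2/x\}$, with $\phi_\sigma(0)=0$.

**Definition 2** (The spectral program).
$$\mathcal L_\sigma(\lambda)=\min_{p\text{ a profile}}\ \sum_i d_iq_i+\sum_{i<j}(p_i-p_j)^2\,\phi_\sigma(d_i+d_j).$$
*We call the first sum the* bias *of $p$ and the second its* energy.

Note that $\mathcal L_{c\sigma}\le c^2\mathcal L_\sigma$ for $c\ge1$.

### 2.2 Background on matrix analysis

**Lemma 3.** *Every profile satisfies $\sum_{i\le k}q_i=\sum_{j>k}q_j$ and $\sum_id_iq_i=\sum_{i\le k}\lambda_i-\sum_ip_i\lambda_i$. If $\Pi$ is a rank $k$ projector written in an eigenbasis of $C$, then its diagonal is a profile whose bias is $\mathrm{loss}_k(C,\Pi)$, and $\sum_{j\ne i}\Pi_{ij}^2\le q_i$. All of this holds for any choice of $\theta\in[\lambda_{k+1},\lambda_k]$.*

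*Proof.* The identities follow from $\sum_ip_i=k$. The inequality follows from $\Pi^2=\Pi$, which gives $\sum_{j\neq i}\Pi_{ij}^2=p_i(1-p_i)$. □

**Lemma 4.** *With $\rho=\lambda_1-\lambda_n$, we have $\mathcal L_\sigma(\lambda)\ge\phi_\sigma(\rho)/(8n^2)$.*

*Proof.* Let $i$ maximize $d_i$, so that $\rho/2\le d_i\le\rho$. If $q_i\ge1/(2n)$, the bias is at least $\rho/(4n)$. Otherwise some $j$ has $|p_i-p_j|\ge1/(2n)$, because the average entry of $p$ lies in $[1/n,1-1/n]$. For this $j$ we have $\phi_\sigma(d_i+d_j)\ge\phi_\sigma(\rho)/2$. □

We use Cauchy interlacing and Weyl's inequality [3]. We also use that $X\mapsto X_+$ is 1-Lipschitz in the Frobenius norm, being the projection onto a convex cone. The letter $G$ denotes a matrix of independent standard Gaussians, and $\mathrm{GOE}(\sigma)$ is the law of $\sigma(G+G^T)/\sqrt2$.

**Fact 5** ([11, 19, 30]).

1. *$\mathrm{GOE}(\sigma)$ has density proportional to $\exp(-\|E\|_F^2/4\sigma^2)$, and its expected top eigenvalue is at most $2\sigma\sqrt n$.*
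2. *$\mathbb E\|HGH\|\le2\|H\|\,\|H\|_F$. An $L$-Lipschitz function of $G$ exceeds its mean by $u$ with probability at most $e^{-u^2/2L^2}$.*
3. *If $G$ is $h\times r$ with $h\ge6r$, then $\mathbb E\,s_r(G)^{-4}\lesssim h^{-2}$.*
4. *(Hanson–Wright) If $S$ is symmetric and $G$ has $h$ columns, then with probability at least $1-\delta$,* $\ \mathrm{tr}(G^TSG)-h\,\mathrm{tr}\,S\lesssim\|S\|_F\big(\sqrt{h\ln(1/\delta)}+\ln(1/\delta)\big)$.

For $r=1$, item 3 is a $\chi^2$ moment. For $r\ge2$ it follows by integrating the tail bound $\Pr[1/s_r(G)\ge u]\le\big(e\sqrt h/((h-r+1)u)\big)^{h-r+1}$ of [19, Proposition A.3].

### 2.3 Basic tools in differential privacy

We use the Laplace mechanism, the Gaussian mechanism and basic adaptive composition [12]. In particular, adding $\mathrm{GOE}(\sigma)$ noise to $C$ is $(\epsilon,\delta)$-private for $\sigma\ge\Delta:=\sqrt{2\ln(1.25/\delta)}/\epsilon$. At $\sigma=\Delta$ this is the mechanism of [13] with the variance of the diagonal doubled, which makes it rotation invariant. Two inputs with a common neighbor give $(2\epsilon,4\delta)$-close outputs.

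**Lemma 6.** *If $Y,Y'\in[-b,b]$ are $(2\epsilon,4\delta)$-close, then $|\mathbb EY'-\mathbb EY|\le7\epsilon\,\mathbb E|Y|+8\delta b$.*

*Proof.* Integrating tail probabilities gives $\mathbb EY'_+\le e^{2\epsilon}\mathbb EY_++4\delta b$ and $\mathbb EY'_-\ge e^{-2\epsilon}\mathbb EY_--4\delta b$. Subtract, use $e^{2\epsilon}-1\le7\epsilon$, and repeat with the signs reversed. □

### 2.4 Summary of main results

In this summary the lower bounds assume $\delta\le1/(50n^2(\lambda_1+1/\epsilon))$. Since $\lambda_1\le m$, an inverse polynomial $\delta$ suffices.

**Main Result 1** (Theorems 8, 10 and 17, informal version). *For every $k$ and every spectrum, $\mathsf{Opt}(\lambda)\gtrsim\mathcal L_{1/\epsilon}(\lambda)$. One efficient $(\epsilon,\delta)$-private covariance mechanism has expected loss $O(\log^2(n/\delta))\cdot\mathcal L_{1/\epsilon}(\lambda)$ on every input.*

**Main Result 2** (Corollaries 16 and 19, informal version). *If $\lambda_k-\lambda_{k+1}\ge\sqrt n/\epsilon$, the Gaussian mechanism is optimal up to $O(\log(1/\delta))$. For every $k<n/2$ there is a spectrum on which every post-processing of its output loses $\widetilde\Omega(n/k)$ times the optimum.*

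**Main Result 3** (Corollary 15 and Theorem 20, informal version). *For all $N\ge k$ simultaneously, our mechanism has expected loss*
$$O\Big(\sum_{i\le k}(\lambda_i-\lambda_N)\Big)+\widetilde O\Big(\frac k\epsilon\sqrt{\frac{kn}N}\Big).$$
*The second term is necessary even for mechanisms that read the rows.*

The case $N=k$ is the worst case bound of [13].

### 2.5 Detailed comparison to prior work

**Covariance mechanisms.** The bounds of [13] are $\widetilde O(k\sqrt n/\epsilon)$ in general, and $\widetilde O(kn/(\epsilon^2(\lambda_k-\lambda_{k+1})))$ when the gap is well above $\Delta\sqrt n$. Mangoubi and Vishnoi [24] give refined Frobenius norm bounds for the Gaussian mechanism under eigenvalue gap assumptions. Corollary 19 shows that no analysis of that mechanism can reach our bound. The exponential mechanism [10, 22] and the noisy power method [21], calibrated to protect rows, are also covariance mechanisms. Our algorithm therefore matches each of them on every spectrum, on average over eigenbases and up to the logarithmic factor. For pure differential privacy, packing bounds on unitary orbits appear in [25]. We know of no earlier matching bounds for every spectrum under $(\epsilon,\delta)$-privacy.

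**Assumptions on rows or eigenvectors.** Other work improves on [13] for incoherent inputs [20, 21, 14, 26, 23], for rows near a subspace [27, 29], or for independent samples [8, 18, 16, 15]. The papers [18, 16] need no gap. These guarantees depend on more than the spectrum of the input, and several use other notions of adjacency, so they are incomparable with ours.

**Techniques.** Hardt and Roth [20] used the fact that a few Gaussian test vectors are nearly orthogonal to any fixed change of the input. That idea already explains the gain on an exactly two-level spectrum. Privacy by sampling from a data dependent Gaussian appears in [4, 1]. Allen-Zhu and Li [2] apply powers of a resolvent to Gaussian vectors in non-private online learning. Theorem 7 is in the spirit of the excess risk bounds of Reiss and Wahl [28] for sample covariance matrices. Wahl [31] used rotations of pairs of eigenvectors for statistical lower bounds. Theorem 20 uses the score form of the fingerprinting method [6, 7]. The program $\mathcal L_\sigma$, the clipped inverse sampler, and the proof that they match appear to be new.

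## 3 The Gaussian Mechanism Without a Gap Assumption

We first need a bound on the Gaussian mechanism that uses the whole spectrum.

**Theorem 7** (Variance guarantee). *Let $\widehat\Pi$ project onto the top $k$ eigenvectors of $C+E$, where $E\sim\mathrm{GOE}(\sigma)$. Take any $\theta\in[\lambda_{k+1},\lambda_k]$ and put $d_i=|\lambda_i-\theta|$. Suppose $z>0$ and $Z=\sum_iz/(z+d_i)$ satisfy $\sigma^2(1+Z)\le z^2\le8\sigma^2(1+Z)$. Then*
$$\mathbb E\,\mathrm{loss}_k(C,\widehat\Pi)\lesssim S:=\sum_{i\le k<j}\frac{\sigma^2}{\lambda_i-\lambda_j+z}.$$

Such a $z$ always exists, since $(1+Z)/z^2$ decreases continuously from $\infty$ to $0$.

*Proof.* By rotation invariance, take $C$ diagonal. Let $\Pi$ be its top $k$ projector, let $\ell$ be the loss of $\widehat\Pi$, and define $q$ from the diagonal of $\widehat\Pi$. Put $Q=\sum_iq_i$ and $D=\mathrm{diag}(d_i)$. Optimality of $\widehat\Pi$ for $C+E$ gives $\ell\le\langle E,\widehat\Pi-\Pi\rangle$.

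Let $H_u=(D+uI)^{-1/2}$, and let $y$ be the first number $u\in\{z,2z,4z,\dots\}$ with $\|H_uEH_u\|\le1/8$. For $u=2^lz$, Fact 5(2) gives
$$\mathbb E\|H_uEH_u\|\le2\sqrt2\,\sigma\sqrt{Z/(uz)}\le2\sqrt2\cdot2^{-l/2}.$$
As a function of $G$, this norm has Lipschitz constant at most $\sqrt2\sigma/u\le\sqrt2\cdot2^{-l}$. Hence $\Pr[y>2^lz]\le\exp(-\Omega(4^l))$ for all $l$ above a constant, and $\mathbb E(y/z)^3\lesssim1$.

Split the indices into $i\le k$ and $j>k$. The first diagonal block of $\widehat\Pi-\Pi$ is negative semidefinite and the second is positive semidefinite. Since $\pm E\preceq(D+yI)/8$, together they contribute at most $\frac18\sum_i(d_i+y)q_i=\frac18(\ell+yQ)$ to the inner product. For the other blocks, use
$$2E_{ij}\widehat\Pi_{ij}\le\frac{8E_{ij}^2}{d_i+d_j+2y}+\frac{(d_i+d_j+2y)\widehat\Pi_{ij}^2}{8}$$
and Lemma 3. With $X=\sum_{i\le k<j}E_{ij}^2/(\lambda_i-\lambda_j+z)$, we obtain
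$$\ell\le8X+\tfrac14(\ell+yQ).$$
Let $\nu$ be the smaller of $\#\{i\le k:d_i\le2y\}$ and $\#\{j>k:d_j\le2y\}$. Each side carries half of $Q$, so $Q/2\le\nu+\ell/(2y)$. Substituting gives
$$\ell\le16X+y\nu.\tag{1}$$

Suppose $\nu\ge1$. Write $Z=Z_++Z_-$ according to the two sides. Both parts are at least $\nu z/(3y)$, and in particular $1+Z\le4(y/z)Z$. Since $(z+d_i)(z+d_j)\ge z(z+d_i+d_j)$,
$$S\ge\frac{\sigma^2Z_+Z_-}{z}\ge\frac{\sigma^2Z\nu}{6y}\ge\frac{\sigma^2(1+Z)\,z\nu}{24y^2}\ge\frac{z^3\nu}{192y^2}.$$
Thus $y\nu\le192(y/z)^3S$, which also holds when $\nu=0$. Take expectations in (1), using $\mathbb EX=S$. □

## 4 Private Subspace Computation via Inverse Sampling

Algorithm 1 first estimates the scale $z$ of Theorem 7. It leaves the eigenvalues more than $z$ above $\theta$ to the Gaussian mechanism, and samples the remaining $r$ directions. Below, $K$ is a sufficiently large absolute constant.

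---

**Algorithm 1** The inverse sampling mechanism

**Input:** covariance matrix $C$, rank $k$, privacy parameters $\epsilon,\delta$. Set $\sigma=K\ln(n/\delta)/\epsilon$.

1. Add to each $\lambda_i$ independent $\mathrm{Lap}(3/\epsilon)$ noise, conditioned to have magnitude at most $\sigma/4$. Sort the results in decreasing order to get $\hat\lambda$. Put $\hat\theta=(\hat\lambda_k+\hat\lambda_{k+1})/2$ and $\hat d_i=|\hat\lambda_i-\hat\theta|+\sigma/2$.
2. Let $z>0$ solve $z^2=4\sigma^2(1+Z)$, where $Z=\sum_i\omega_i$ and $\omega_i=z/(z+\hat d_i)$. If $\sum_{i\le k}\omega_i>Z/2$, run the remaining steps on $-C$, with rank $n-k$ and the negated and reversed estimates, and output $I$ minus the result.
3. Let $k_0=\#\{i\le k:\hat d_i>z\}$. Let $\Pi_0$ project onto the top $k_0$ eigenvectors of $C+E$, where $E\sim\mathrm{GOE}(\sigma)$. Let the columns of $V$ be an orthonormal basis of the kernel of $\Pi_0$.
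4. Put $r=k-k_0$ and $\tau=\sigma\sqrt r$. If $r=0$, output $\Pi_0$. Otherwise put $t=\hat\theta-w-\sigma/4$, where $w$ is the least number $w\ge2\tau$ with
$$\sum_{j>k:\ \hat d_j>w}\tau^2/\hat d_j\ \le\ w\,\big(r+\#\{j>k:\hat d_j\le w\}\big).\tag{2}$$
5. Draw $G$ of size $(n-k_0)\times6r$ and compute $X=\big(\tau I+(tI-V^TCV)_+\big)^{-1}G$. Let $\Pi_1$ project onto the top $r$ left singular vectors of $X$. Output $\Pi_0+V\Pi_1V^T$.

---

The work consists of a constant number of spectral decompositions and two monotone searches over a scalar.

### 4.1 Privacy analysis

**Theorem 8** (Privacy guarantee). *Algorithm 1 is $(\epsilon,\delta)$-private.*

**Lemma 9.** *There is a constant $K_1$ with the following property. Let $B,B'\succeq\tau I$ with $\|B-B'\|_F\le1$, and let $G$ have $h$ columns. If $\tau\ge K_1\big(\sqrt{h\ln(1/\delta)}+\ln(1/\delta)\big)/\epsilon$, then $B^{-1}G$ and $B'^{-1}G$ are $(\epsilon,\delta)$-close.*

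*Proof.* The density of $B^{-1}G$ at $X$ is proportional to $\det(B)^h\exp(-\|BX\|_F^2/2)$. Put $T=B'B^{-1}$ and $S=T^TT-I$. Then $\|T-I\|_F\le1/\tau$, so $\|S\|_F\le3/\tau\le1/2$. At $X=B^{-1}G$, the logarithm of the ratio of the two densities is
$$\tfrac12\big(\mathrm{tr}(G^TSG)-h\,\mathrm{tr}\,S\big)+\tfrac h2\big(\mathrm{tr}\,S-\ln\det(I+S)\big).$$
The second term is at most $h\|S\|_F^2/2\le\epsilon/2$. By Fact 5(4), the first is at most $\epsilon/2$ with probability at least $1-\delta$. The same holds with $B$ and $B'$ exchanged. □

*Proof of Theorem 8.* Only Steps 1, 3 and 5 access $C$. We show that each is $(\epsilon/3,\delta/3)$-private given the earlier outputs.

Adding $aa^T$ decreases no eigenvalue and raises the trace by at most one, so $\lambda$ has $\ell_1$ sensitivity one. Without the conditioning, Step 1 would be $(\epsilon/3,0)$-private. The conditioning changes its law by at most $ne^{-\epsilon\sigma/12}\le\delta/12$ in total variation.

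Step 3 is the Gaussian mechanism.

In Step 5, a row changes $V^TCV$ by at most one in Frobenius norm, and therefore changes $(tI-V^TCV)_+$ by at most one. Apply Lemma 9 with $h=6r$ and $\tau=\sigma\sqrt r$. □

### 4.2 Utility analysis

**Theorem 10** (Utility guarantee). *On every input, the expected loss of Algorithm 1 is $O(\mathcal L_\sigma(\lambda))$, and hence $O(\log^2(n/\delta))\cdot\mathcal L_{1/\epsilon}(\lambda)$.*

Fix any outcome of Step 1. The reflection in Step 2 preserves the loss, and it preserves $\mathcal L_\sigma$ through the map $p\mapsto1-p$. We may therefore assume $\sum_{j>k}\omega_j\ge Z/2$. Write $\mathcal L=\mathcal L_\sigma(\lambda)$, and let $p$ be a minimizing profile. If $\mathcal L=0$, then all eigenvalues are equal by Lemma 4 and the loss is zero. So assume $\mathcal L>0$.

Sorting does not increase the largest error of the estimates. Hence $|\hat\theta-\theta|\le\sigma/4$, and
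$$d_i\le\hat d_i\le d_i+\sigma,\qquad z\ge2\sigma,\qquad\sigma^2Z\le z^2/4,\qquad\omega_i\le\frac z{z+d_i}\le\frac32\omega_i.\tag{3}$$
Call $i$ *near* if $\hat d_i\le z$, and *far* otherwise. Near indices have $d_i\le z$ and $\omega_i\ge1/2$. Far indices have $d_i>z/2$. The far indices among $1,\dots,k$ are exactly $1,\dots,k_0$. Finally,
$$\text{if some }d_i\le z,\text{ then }Z\ge2/5\text{ and so }z^2\le14\sigma^2Z.\tag{4}$$

The next three lemmas charge each source of error to the bias or the energy of $p$.

**Lemma 11** (Cost of the top $k$ eigenvalues). $\ \displaystyle\sum_{k_0<i\le k}d_i+\sum_{i\le k_0}\frac{\sigma^2Z}{d_i}\lesssim\mathcal L$.

*Proof.* Let $\gamma_i=\min\{d_i,\sigma^2Z/d_i\}$. By (3) and (4), $\gamma_i=\sigma^2Z/d_i$ for far $i$, and $\gamma_i\ge d_i/14$ for near $i$. It suffices to show $\sum_{i\le k}\gamma_i\lesssim\mathcal L$. Since $\gamma_i\le2z^2/(z+d_i)\le3z\omega_i$, this is immediate if $\mathcal L\ge zZ/32$.

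Assume instead that $\mathcal L<zZ/32$. Then $\sum_{l\text{ far}}q_l\le2\mathcal L/z\le Z/16$. The first identity of Lemma 3 gives
$$\sum_{l\text{ near}}(1-p_l)\ge\#\{j>k\text{ near}\}-\sum_{i\le k_0}q_i.$$
Near indices have weights in $[1/2,1]$. Adding the far indices $j>k$, we get
$$\sum_l\omega_l(1-p_l)\ge\frac12\sum_{j>k}\omega_j-\sum_{l\text{ far}}q_l\ge\frac Z8.$$
So the $\omega$-weighted mean of $p$ is at most $7/8$. For each $i\le k$, either $q_i\ge1/16$ or $p_i$ exceeds this mean by at least $1/16$. In the second case, Jensen's inequality gives $\sum_l\omega_l(p_i-p_l)^2\ge Z/256$.

We claim that $\phi_\sigma(d_i+d_l)\ge\omega_l\gamma_i/(14Z)$ for every $l$. On one hand, $d_i+d_l\ge\gamma_i$ and $\omega_l\le Z$. On the other hand, $d_i+d_l\le\max\{d_i,z\}/\omega_l$ by (3), so
$$\frac{\sigma^2}{d_i+d_l}\ge\frac{\omega_l}Z\cdot\frac{\sigma^2Z}{\max\{d_i,z\}}\ge\frac{\omega_l}{Z}\cdot\frac{\gamma_i}{14}.$$
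The last step uses (4) when $d_i<z$. In both cases, then,
$$\gamma_i\lesssim d_iq_i+\sum_l(p_i-p_l)^2\phi_\sigma(d_i+d_l).$$
Sum over $i\le k$. □

**Lemma 12** (Cost of the Gaussian step). $\ \mathbb E\,\mathrm{loss}_{k_0}(C,\Pi_0)\lesssim\mathcal L$.

*Proof.* Assume $k_0\ge1$. The point $\theta'=\min\{\lambda_{k_0},\theta+z\}$ lies in $[\lambda_{k_0+1},\lambda_{k_0}]$ and within $z$ of $\theta$. By (3), the sum $Z'=\sum_iz/(z+|\lambda_i-\theta'|)$ lies in $[Z/2,3Z]$. Theorem 7 thus applies with rank $k_0$, point $\theta'$ and our $z$. It remains to bound
$$\sum_{i\le k_0<j}\frac{\sigma^2}{\lambda_i-\lambda_j+z}.$$

If $j$ is near, the denominator is at least $d_i$. There are at most $2Z$ near indices, so these terms total $O(\mathcal L)$ by Lemma 11.

If $j$ is far, then $j>k$ and the term is at most $\sigma^2/(d_i+d_j)=\phi_\sigma(d_i+d_j)$. From $1=(p_i-p_j)+q_i+q_j$ we get
$$1\le3\big((p_i-p_j)^2+q_i+q_j\big).\tag{5}$$
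Multiply (5) by $\sigma^2/(d_i+d_j)$ and sum over these pairs. The first part is at most three times the energy. The rest is at most a constant times the bias, because every far index $i$ satisfies
$$\sum_l\frac{\sigma^2}{d_i+d_l}\le\sum_l\frac{2\sigma^2}{z+d_l}\le\frac{3\sigma^2Z}z\le\frac32d_i.\qquad\square$$

This proves Theorem 10 when $r=0$. From now on let $r\ge1$, and define
$$N(x)=r+\#\{j>k:d_j\le x\},\qquad T(x)=\frac1{N(x)}\sum_{j>k:\ d_j>x}\phi_\tau(d_j).$$
Roughly, a direction sampled from a window of depth $x$ loses at most $x$ inside the window, and loses $T(x)$ by leaking out of it.

**Lemma 13** (Choice of the window). *There is $y>0$ with $ry\lesssim\mathcal L$, $\ T(y)\le2y$, and $y\le\theta-t\le y+3\tau$.*

*Proof.* Let $M=\sum_{l>k_0}p_ld_l$. This is at most $\sum_{k_0<i\le k}d_i$ plus the bias, so $M\lesssim\mathcal L$ by Lemma 11. Put $x=\max\{2M,32\mathcal L\}/r$. We first show that $T(x)\le x$.

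Let $W=\{l>k_0:d_l\le x\}$, so $|W|\le N(x)$. Since $\sum_{l>k_0}p_l\ge r$, Markov's inequality gives $\sum_{l\in W}p_l\ge r/2$. Fix $j>k$ with $d_j>x$.

- If $p_j\ge r/(4N(x))$, then $\frac r{N(x)}\phi_\tau(d_j)\le4d_jq_j$.
- Otherwise $p_j$ is at most half the mean of $p$ on $W$, so $\sum_{l\in W}(p_l-p_j)^2\ge r^2/(16N(x))$. For $l\in W$ we have $\phi_\sigma(d_l+d_j)\ge\phi_\sigma(d_j)/2\ge\phi_\tau(d_j)/(2r)$. Hence $\frac r{N(x)}\phi_\tau(d_j)\le32\sum_{l\in W}(p_l-p_j)^2\phi_\sigma(d_l+d_j)$.

Summing over $j$ uses each pair at most once and gives $rT(x)\le32\mathcal L\le rx$.

Next we compare $x$ with the algorithm's choice $w$. If $\hat d_j>x+2\tau$, then $d_j>x+\tau$, and so $\tau^2/\hat d_j\le\phi_\tau(d_j)$. If $d_j\le x$, then $\hat d_j\le x+2\tau$. Therefore $T(x)\le x$ implies that $x+2\tau$ satisfies (2), and so $w\le x+2\tau$.

Conversely, $d_j>w$ implies $w<\hat d_j\le2d_j$, and $\hat d_j\le w$ implies $d_j\le w$. So (2) gives $T(w)\le2w$.

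Take $y=\min\{x,w\}$. Then $y\le w\le y+2\tau$, and $\theta-t\in[w,w+\sigma/2]$. □

**Lemma 14** (Leakage of the sampler). *Let $F=\mathrm{diag}(f_j)$ have at least $N\ge r$ diagonal entries equal to one, and let $G$ have $6r$ columns. The projector $P$ onto the top $r$ left singular vectors of $FG$ satisfies $\mathbb EP_{jj}\lesssim rf_j^2/N$.*

*Proof.* We have $P\preceq(FG)(FG)^T/s_r(FG)^2$. Thus $P_{jj}\le f_j^2\|G_j\|^2/s_r(FG)^2$, where $G_j$ is the $j$-th row of $G$. Up to transposition, $FG$ contains a standard Gaussian submatrix of size $\max\{N,6r\}\times r$. So $\mathbb E\,s_r(FG)^{-4}\lesssim N^{-2}$ by Fact 5(3). Since $\mathbb E\|G_j\|^4\lesssim r^2$, the claim follows by Cauchy–Schwarz. □

*Proof of Theorem 10.* Condition on $\Pi_0$, and write $\ell_0=\mathrm{loss}_{k_0}(C,\Pi_0)$. Let $\mu_{k_0+1}\ge\dots\ge\mu_n$ be the eigenvalues of $V^TCV$. Interlacing and a comparison of traces give
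$$\mu_j\ge\lambda_j,\qquad\sum_{j>k_0}(\mu_j-\lambda_j)=\ell_0.\tag{6}$$
Put $d'_j=(\theta-\mu_j)_+$, and take $y$ from Lemma 13. In an eigenbasis of $V^TCV$, the loss of the output is
$$\ell_0+\sum_{k_0<i\le k}d_i+\sum_j(\Pi_1)_{jj}(\theta-\mu_j)\ \le\ \ell_0+\sum_{k_0<i\le k}d_i+2ry+\sum_j(\Pi_1)_{jj}(d'_j-2y)_+.\tag{7}$$

In this basis, $\tau X$ is distributed as $FG$ with $f_j=f(d'_j)$, where
$$f(u)=\frac{\tau}{\tau+(u-(\theta-t))_+}.$$
We have $f(u)=1$ for $u\le y$. By (6), at least $N(y)$ of the $f_j$ therefore equal one. For $u>2y$, the bound $\theta-t\le y+3\tau$ gives $f(u)\le4\tau/(\tau+u-y)\le8\tau/u$. Together with $f\le1$, this shows
$$f(u)^2(u-2y)_+\le64\,h(u),\qquad\text{where } h(u)=\min\{(u-y)_+,\phi_\tau(u)\}.$$

The function $h$ is 1-Lipschitz and vanishes on $[0,y]$. So (6) gives
$$\sum_jh(d'_j)\le\sum_{j>k}h(d_j)+\ell_0\le N(y)T(y)+\ell_0.$$
By Lemma 14 and $r\le N(y)$, the last sum in (7) has expectation $O(rT(y)+\ell_0)$. Every term is now $O(\mathcal L)$ in expectation, by Lemmas 11, 12 and 13. □

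### 4.3 Two evaluations of the program

**Corollary 15** (Nearly tied eigenvalues). *For every $N$ with $k\le N\le n$,*
$$\mathcal L_\sigma(\lambda)\le\sum_{i\le k}(\lambda_i-\lambda_N)+3\sigma k\sqrt{kn/N}.$$

*Proof.* Put $x=\sigma\sqrt{kn/N}$ and $W=\{l:\lambda_l\ge\lambda_N-x\}$. Let $p$ equal $k/|W|$ on $W$ and zero elsewhere. Its bias is at most $\sum_{i\le k}(\lambda_i-\lambda_N)+kx$. Every $j\notin W$ has $d_j\ge x/2$. So the energy is at most $|W|\,n\,(k/|W|)^2\cdot2\sigma^2/x\le2kx$. □

**Corollary 16** (Large gap). *If $\lambda_k-\lambda_{k+1}\ge\sigma\sqrt n$, then*
$$\frac16\sum_{i\le k<j}\frac{\sigma^2}{\lambda_i-\lambda_j}\le\mathcal L_\sigma(\lambda)\le\sum_{i\le k<j}\frac{\sigma^2}{\lambda_i-\lambda_j}.$$

*Proof.* For the upper bound, take the profile with $q=0$. For the lower bound, multiply (5) by $\sigma^2/(\lambda_i-\lambda_j)=\phi_\sigma(d_i+d_j)$ and sum. The multipliers involving any one index $i$ total at most $n\sigma^2/(\lambda_k-\lambda_{k+1})\le2d_i$. □

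Both corollaries hold for every $\sigma>0$. Combining Corollary 16 at $\sigma=1/\epsilon$ with Theorems 7 and 17 gives the first half of Main Result 2.

## 5 Lower Bounds

### 5.1 Lower bound for every spectrum

**Theorem 17.** *If $\delta\le1/(50n^2(\lambda_1+1/\epsilon))$, then $\mathsf{Opt}(\lambda)\ge\mathcal L_{1/\epsilon}(\lambda)/800$.*

*Proof.* Let $\mathcal M$ be a private covariance mechanism, and let $R$ be its average loss as in Definition 1. Replace it by $C\mapsto U^T\mathcal M(UCU^T)U$ with $U$ uniformly random. The new mechanism is private and commutes in distribution with orthogonal conjugation. Its output $\Pi$ on $\Lambda=\mathrm{diag}(\lambda)$ has expected loss $R$. Sign changes of coordinates fix $\Lambda$, so $\mathbb E\Pi=\mathrm{diag}(p)$ for some profile $p$. By Lemma 3, the bias of $p$ is $R$, and
$$\sum_{i<j}(d_i+d_j)\,\mathbb E\Pi_{ij}^2\le R.\tag{8}$$

Fix $i<j$ and put $g=\max\{1,\lambda_i-\lambda_j\}$. Let $O$ rotate the $(i,j)$ coordinate plane by the acute angle $\psi$ with $\sin\psi=1/(\sqrt2g)$. The matrix $O\Lambda O^T-\Lambda$ is supported on this plane, with eigenvalues $\pm(\lambda_i-\lambda_j)\sin\psi$. It therefore equals $bb^T-aa^T$ for some $\|a\|,\|b\|\le1$. Thus $\Lambda+bb^T=O\Lambda O^T+aa^T$ is a common neighbor of $\Lambda$ and $O\Lambda O^T$.

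On input $\Lambda$, the $(i,j)$ entry of the output has mean zero. On input $O\Lambda O^T$, its mean has magnitude $|p_i-p_j|\sin\psi\cos\psi\ge|p_i-p_j|/(2g)$. Off-diagonal entries of projectors lie in $[-1/2,1/2]$, so Lemma 6 gives
$$\frac{|p_i-p_j|}{2g}\le7\epsilon\,\mathbb E|\Pi_{ij}|+4\delta,\qquad\text{hence}\qquad\frac{(p_i-p_j)^2}{\epsilon^2g^2}\le392\,\mathbb E\Pi_{ij}^2+\frac{128\delta^2}{\epsilon^2}.$$

For $x=d_i+d_j\ge\lambda_i-\lambda_j$, we have $\phi_{1/\epsilon}(x)=x/\max\{1,\epsilon x\}^2\le x/(\epsilon g)^2$. Multiply the last display by $x$, sum over pairs and use (8). With $\rho=\lambda_1-\lambda_n$, this bounds the energy of $p$ and yields
$$\mathcal L_{1/\epsilon}(\lambda)\le393R+128\,n^2\rho\,\delta^2/\epsilon^2.$$
By the assumption on $\delta$, the last term is at most $\phi_{1/\epsilon}(\rho)/(16n^2)$. By Lemma 4, this is at most half of the left side. □

### 5.2 Lower bound for post-processing the Gaussian mechanism

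The next two arguments integrate by parts along rotations. Let $J=e_ie_j^T-e_je_i^T$. For a symmetric matrix $X$, the derivative of $e^{\psi J}Xe^{-\psi J}$ at $\psi=0$ has entries
$$\dot X_{ij}=X_{jj}-X_{ii},\qquad\dot X_{ii}=-\dot X_{jj}=2X_{ij},\tag{9}$$
and its other diagonal entries vanish.

**Theorem 18.** *Let $C=U\,\mathrm{diag}(\lambda)\,U^T$ with $U$ uniformly random, and let $Y=C+E$ with $E\sim\mathrm{GOE}(s)$. Let $\bar\lambda$ be the mean eigenvalue of $C$, and suppose $\rho=\lambda_1-\lambda_n\le s\sqrt n/5$. Then every rank $k$ projector computed from $Y$ and $\lambda$ has expected loss at least $\sum_{i\le k}(\lambda_i-\bar\lambda)-k\rho/4$.*

*Proof.* Condition on $Y$ and work in its eigenbasis, with eigenvalues $y_1\ge\dots\ge y_n$. By Fact 5(1), the posterior law of $C$ has density proportional to $\exp(\sum_iy_iC_{ii}/2s^2)$ with respect to the prior. By sign symmetry, $\mathbb E[C\mid Y]$ is diagonal.

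The prior is rotation invariant. So the derivative along (9) of $C_{ij}$ times this density integrates to zero, which says
$$\mathbb E[C_{ii}-C_{jj}\mid Y]=\frac{y_i-y_j}{s^2}\,\mathbb E[C_{ij}^2\mid Y].$$
The quantity $\sum_{j\ne i}C_{ij}^2=(C^2)_{ii}-C_{ii}^2$ is the variance of a distribution on $[\lambda_n,\lambda_1]$, so it is at most $\rho^2/4$. Averaging the identity over $j$ gives
$$\mathbb E[C_{ii}\mid Y]\le\bar\lambda+\frac{(y_1-y_n)\rho^2}{4ns^2}.$$
Given $Y$, any rank $k$ projector captures at most $k$ times this amount in expectation. Finally, $\mathbb E(y_1-y_n)\le\rho+4s\sqrt n$, so the last term has expectation at most $0.21\rho$. □

**Corollary 19.** *Let $s=\Delta/\sqrt2$ and $\rho=s\sqrt n/5$. On each of the following spectra, every post-processing of the Gaussian mechanism has average loss $\Omega(k\sqrt n/\epsilon)$.*

1. *Half the eigenvalues equal $\rho$, half equal zero, and $k<n/2$. Here Algorithm 1 has expected loss $\widetilde O(k^2/(\epsilon\sqrt n))$.*
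2. *The eigenvalues are evenly spaced from $\rho$ down to zero, and $k=1$. Here Algorithm 1 has expected loss $\widetilde O(1/\epsilon)$.*

*Proof.* Both $\mathrm{GOE}(\Delta)$ and the noise of [13] equal $\mathrm{GOE}(s)$ plus independent noise, so Theorem 18 applies. In both cases $\sum_{i\le k}(\lambda_i-\bar\lambda)\ge k\rho/2$, so the loss is at least $k\rho/4$. (For odd $n$ in case 1, let $\lfloor n/2\rfloor$ eigenvalues equal $\rho$.)

In case 1, the uniform profile on the top eigenspace has bias zero and energy $O(k^2\sigma^2/\rho)$.

In case 2, let $\eta$ be the spacing, so that $d_j\ge j\eta/4$ for $j\ge2$. The uniform profile on the top $N$ indices has bias $(N-1)\eta/2$. Its energy is at most $4\sigma^2\ln n/(N\eta)$, and is zero if $N=n$. Taking $N=\min\{n,\lceil\sigma\sqrt{\ln n}/\eta\rceil\}$ gives $\mathcal L_\sigma\lesssim\sigma\sqrt{\ln n}$. In both cases, apply Theorem 10. □

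### 5.3 Lower bound for mechanisms that read the rows

**Theorem 20.** *There is a constant $K_2$ with the following property. Let $k\le N\le n/9$ and $\delta\le\epsilon/n$, and suppose $g=\sqrt{kn/N}/\epsilon$ is at least $K_2\ln n$. For every $(\epsilon,\delta)$-private mechanism, there is a data matrix with $\lambda_1-\lambda_N\lesssim\sqrt{g\ln n}$ on which its expected loss is $\Omega(kg)$.*

*Proof.* Let $U$ be uniformly random, and let $P$ project onto its first $N$ columns. Put $m=\lfloor Ng/50\rfloor$. Given $U$, draw $x_1,\dots,x_m$ independently from
$$\mathcal N\Big(0,\ \frac PN+\frac{I-P}{n-N}\Big).$$
Run the mechanism on the rows $x_l/\|x_l\|$, and call its output $\Pi$.

*The output misses $P$.* Write $\widetilde\Pi=U^T\Pi U$ and $\tilde x_l=U^Tx_l$. For $i\le N<j$, replace $U$ by $Ue^{-\psi J}$ while holding the $x_l$ and $\Pi$ fixed. The logarithmic derivative of the density of the sample is $(n-2N)\sum_l\tilde x_{li}\tilde x_{lj}$. Invariance of the law of $U$ and (9) give
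$$\mathbb E[\widetilde\Pi_{ii}-\widetilde\Pi_{jj}]=(n-2N)\sum_l\mathbb E[\widetilde\Pi_{ij}\tilde x_{li}\tilde x_{lj}].$$
Summing over $i\le N<j$,
$$n\,\mathbb E\,\mathrm{tr}(\Pi P)-kN=(n-2N)\sum_l\mathbb E\big[x_l^TP\,\Pi\,(I-P)x_l\big].$$

In the $l$-th term, replace $\Pi$ by the output on the data with row $l$ resampled. The resulting variable has mean zero and second moment at most $k/(N(n-N))$. Both variables are bounded by $\|Px_l\|\,\|(I-P)x_l\|$, whose mean is at most one. Apply Lemma 6 conditionally on $U$ and all the samples, and then average. This gives
$$\mathbb E\,\mathrm{tr}(\Pi P)\le\frac{kN}n+m\Big(7\epsilon\sqrt{\frac k{N(n-N)}}+8\delta\Big)\le\frac k9+16m\epsilon\sqrt{\frac k{Nn}}\le\frac k2.$$

*Missing $P$ is costly.* Let $\alpha=\mathbb E\big[\|Px_l\|^2/\|x_l\|^2\big]$. By Cauchy–Schwarz,
$$\alpha\ge\frac{(\mathbb E\|Px_l\|^2)^2}{\mathbb E[\|Px_l\|^2\|x_l\|^2]}\ge\frac14.$$
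By symmetry, $\bar C=\mathbb E[C\mid U]$ equals $\gamma P$ plus a multiple of $I$, where
$$\gamma=m\Big(\frac\alpha N-\frac{1-\alpha}{n-N}\Big)\ge\frac m{8N}\gtrsim g.$$

Given $U$, the matrix $C-\bar C$ is a sum of independent centered matrices of norm at most one, with matrix variance at most $\|\bar C\|\le g$. The matrix Bernstein inequality [30] states that $\xi=\|C-\bar C\|$ then satisfies $\Pr[\xi\ge u]\le2n\exp(-u^2/(2g+2u/3))$. So $\xi\lesssim\sqrt{g\ln n}$ on an event $\mathcal E$ of probability at least $7/8$.

By Weyl's inequality, $\lambda_1-\lambda_N\le2\xi$, and the loss is at least $\gamma(k-\mathrm{tr}(\Pi P))-2k\xi$. Hence
$$\mathbb E[\mathrm{loss}\cdot\mathbf 1_{\mathcal E}]\ge\tfrac38\gamma k-O\big(k\sqrt{g\ln n}\big)\gtrsim kg$$
when $K_2$ is large. Some data matrix arising in $\mathcal E$ therefore has the stated properties. □
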